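# Spectral Regularization Reproduces Infinite-Data Gradient Descent from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral regularization penalizes the $L_1$ norm of the Walsh–Hadamard spectrum, and is used to train neural networks on very few labeled sequences. Its original analysis needs at least as many samples as parameters, and its exact form needs $2^d$ model evaluations per step. We give a polynomial-time form with a guarantee for every architecture. Take any gradient method for the squared loss that computes $Q$ partial derivatives, each to accuracy $\tau$, from unlimited data. From $n$ uniformly random labeled points, we reproduce a run of this method on a target whose spectral coefficients are all within $O(\sqrt{\log(nQ/\tau)/n})$ of the true ones. Suppose the method learns a $k$-sparse function from unlimited data and is stable under perturbations of its coefficients. Then, at constant signal-to-noise ratio, $O(k\log(kQ/\tau))$ samples suffice. The resulting error rate is optimal among black-box reductions, including its dependence on the stability constant. We deduce guarantees for overparameterized models under a population Polyak–Łojasiewicz condition, for two-layer networks that learn features, and for all statistical query algorithms on Fourier-sparse Boolean functions.

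## 1 Introduction

The fitness of a protein, as a function of which of $d$ sites are mutated, is a pseudo-Boolean function $f^*:\{\pm1\}^d\to\mathbb R$. Such functions are expensive to measure, and they are often close to $k$-sparse in the Walsh–Hadamard transform (WHT) [4].

Three kinds of method are available for learning them. LASSO over all monomials needs only $kd\,\mathrm{polylog}(k)$ random samples [5], but takes exponential time. Sparse WHT algorithms [6, 7, 8] are fast, but must choose their inputs. Neural networks accept random samples and can discover hierarchical structure, but their guarantees typically need polynomially many samples in $d$ [9, 10].

Spectral regularization [2, 3] aims to combine these advantages. Aghazadeh, Rajaraman, Tu and Ramchandran [1] began its theory. They state error bounds of order $\sigma\sqrt{kd/n}$ for stationary points of the penalized loss, under a restricted secant or a quadratic growth condition on the empirical error. They leave open when gradient methods reach such points, and what can be proved for computationally efficient versions of the penalty. There is also a third gap: their conditions force the sample size to be at least the number of parameters (Remark 3).

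No efficient method can be expected to learn all sparse functions, since $k=1$ is already the problem of learning parity with noise. Some help must come from the model. We therefore ask: **Can spectral regularization make a model learn from few samples whatever it would learn from unlimited samples?**

The obstacle is precision. Gradient descent may follow a signal of size $\tau=d^{-10}$, while $n$ samples determine an average only to within $n^{-1/2}$. We get around this by computing, to accuracy $\tau$, the gradient for a slightly different target, which is a soft-thresholded estimate of $f^*$. Writing that estimate down could be as hard as learning parity with noise. But each partial derivative depends on only a few of its coefficients. A sparse WHT of the *model's derivative* finds which ones, and the model can be evaluated at any input.

**Contributions.** We answer the question positively for stable learners, and show that stability is needed.

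- Theorem 1 reproduces infinite-data training on a nearby target, with no assumption on the model or its landscape. The number of parameters, the number of steps and the gradient accuracy enter the sample size only through a logarithm.
- Theorem 2 gives every $K$-stable learner the error $K\sigma\sqrt{k\log(nQ/\tau)/n}$. In particular, the factor $d$ in the rate of LASSO and of [1] is replaced by the logarithm of the training cost.
- Theorem 3 gives a matching black-box lower bound. Theorem 4 shows that the result fails for learners that use higher moments of the labels.

Our penalty acts on a sparse polynomial that supplies the model's gradients. We make no claim about gradient descent on the exact objective of [1].

## 2 Learning Pseudo-Boolean Functions

**Problem statement.** We observe $n$ independent pairs $(x,y)$, with $x$ uniform on $\{\pm1\}^d$ and the labels scaled so that $\mathbb Ey^2\le1$. The target is $f^*(x)=\mathbb E[y\mid x]$. Our only assumption on the noise is $\mathbb E(y-f^*(x))^2\le\sigma^2$.

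Write $\langle f,g\rangle=\mathbb Ef(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. For a *frequency* $S\subseteq[d]$, let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\langle f,\chi_S\rangle$. A function is $k$-sparse if it has at most $k$ nonzero coefficients. We assume that $f^*$ is within distance $\xi$ of a $k$-sparse function. The Euclidean norm of a vector is $|\cdot|$. The letter $C$ denotes absolute constants, $\tilde O$ hides logarithmic factors, and arithmetic has unit cost.

*Training with unlimited data.* For a model $f_\theta$ with $\theta\in\mathbb R^m$ and a target $g$,
$$\partial_i\,\tfrac12\|f_\theta-g\|^2=\langle\partial_if_\theta,f_\theta\rangle-\langle\partial_if_\theta,g\rangle .$$
The first term needs no labels and can be estimated by Monte Carlo. Training therefore sees the target only through correlations.

**Definition 1 (Gradient learner).** A *$(Q,\tau)$-learner* is a randomized algorithm that adaptively submits at most $Q$ functions $\phi$ with $\|\phi\|\le1$. It receives a number for each, and outputs a function $h$. All these functions can be evaluated at any input. In a *run on $g$*, every answer is within $\tau$ of $\langle\phi,g\rangle$. Subject to this, the answers may depend arbitrarily on the past and on independent randomness.

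This is the correlational statistical query model [11]. After the derivatives are normalized, $T$ steps of any first-order optimizer form a learner with $Q=mT$. Differences of losses are also computed from correlations, so early stopping and architecture search can be part of the learner. Algorithms that exploit the sampling noise of small batches [12] are not covered. Throughout, $\tau,\delta\in(0,1/2]$ and
$$\ell=\log\frac{nQ}{\tau\delta}.$$

**Definition 2 (Shrinkage).** A function $g$ is a *shrinkage* of $f^*$ if every $\hat g(S)$ lies between $0$ and $\hat f^*(S)$. It is an *$\varepsilon$-shrinkage* if also $|\hat g(S)-\hat f^*(S)|\le\varepsilon$ for every $S$.

A shrinkage has no spurious frequencies and no wrong signs. Treating the $k$ largest coefficients of $f^*$ separately from the others shows that an $\varepsilon$-shrinkage satisfies
$$\|g-f^*\|\le\xi+\varepsilon\sqrt k.\tag{1}$$

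**Spectral regularization.** One *round* of our method takes a batch of $2N$ samples, an explicit polynomial $p$, and a number $s$ with $\mathbb E(y-p(x))^2\le s^2$. In the basic case, $p=0$, $s=1$ and $N=\lfloor n/2\rfloor$. For a large absolute constant $C_0$, put
$$b=\lceil C_0\ell\rceil,\qquad \lambda=s\sqrt{8b/N}.$$

Let $u_S$ and $v_S$ be median-of-means estimates of $\mathbb E[(y-p(x))\chi_S(x)]$, with $b$ blocks, from the first and the second half of the batch. The first half only screens: set $\tilde v_S=v_S$ if $|u_S|>2\lambda$, and $\tilde v_S=0$ otherwise. For a set $A$ of frequencies, consider
$$\min_{\beta\in\mathbb R^A}\ \sum_{S\in A}\big(\beta_S^2-2\tilde v_S\beta_S\big)+8\lambda\|\beta\|_1.\tag{SP}$$
This is the spectrally penalized squared loss of $\sum_S\beta_S\chi_S$ against $y-p(x)$, with the quadratic term computed exactly and the linear term estimated. Its solution is $\beta_S=\mathrm{soft}(\tilde v_S)$, where $\mathrm{soft}(v)=\mathrm{sign}(v)(|v|-4\lambda)_+$. This value does not depend on $A$.

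The *regularized run* of a learner answers each query $\phi$ as follows.

1. Apply a sparse WHT (Lemma 2) to $\phi$. This gives a list $A$ that contains every $S$ with $|\hat\phi(S)|\ge\gamma:=\tau/(2\sqrt n)$.
2. Solve (SP) on $A$, and form $g_A=\sum_{S\in A}(\hat p(S)+\beta_S)\chi_S$.
3. Return a median-of-means estimate of $\langle\phi,g_A\rangle$ from $O(n\tau^{-2}\ell)$ self-generated uniform inputs.

Only step 2 uses the data.

## 3 Theoretical Analysis

Consider first a linear model with $m$ orthonormal features whose span contains $f^*$. Least squares has error of order $\sigma\sqrt{m/n}$. By Parseval's identity, each feature has at most $\gamma^{-2}$ coefficients larger than $\gamma$. So the gradient essentially depends on a fixed list of $m\gamma^{-2}$ frequencies, and sparse regression on that list pays only for the logarithm of its size.

For a nonlinear model, the list moves with $\theta$. It can reach any of the $2^d$ frequencies, and where it goes depends on the data. When $n\ll d$, exponentially many wrong frequencies fit the sample as well as the right ones. The screen in (SP) keeps them out of training.

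### 3.1 Going beyond the linear setting - Arbitrary gradient learners

**Theorem 1.** Let $n\ge C\ell$. There is a random polynomial $g$, determined by the data, their law and $(Q,\tau,\delta)$, with the following property. The regularized run of any $(Q,\tau)$-learner can be coupled with a process that, conditionally on $g$, is a run on $g$. With probability at least $1-\delta$:

1. the two runs are identical;
2. $g$ is a $C\sqrt{\ell/n}$-shrinkage of $f^*$, so $\|g-f^*\|\le\xi+C\sqrt{k\ell/n}$;
3. the answers take $\tilde O(nd\,Q\tau^{-2})$ evaluations of the queries and $\tilde O(nd(n+d)Q\tau^{-2})$ further operations.

**Remark 1.** Answering from fresh minibatches takes about $Q\tau^{-2}$ evaluations, so our overhead in evaluations is a factor $\tilde O(nd)$. If the learner adds $\mathcal N(0,\nu^2)$ noise to each answer, we may take $\tau=\min\{1/2,\delta\nu/Q\}$. Coupling the noisy answers one at a time then puts the whole trajectory within total variation distance $2\delta$ of the one with exact answers for $g$.

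We give two consequences that need no assumption on the landscape. The first concerns the network $f_\theta(x)=W^{-1}\sum_{j=1}^Wa_j\psi(w_j\cdot x)$, where $|\psi|,|\psi'|,|\psi''|\le1$ and initially $|a_j|\le1$. Infinite-data training in the mean-field scaling is
$$a_j\leftarrow a_j+h^a\,\mathbb E\big[(f^*-f_\theta)\psi(w_j\cdot x)\big],\qquad w_j\leftarrow w_j+h^wa_j\,\mathbb E\big[(f^*-f_\theta)\psi'(w_j\cdot x)x\big].\tag{2}$$

**Corollary 1.** Let $\theta^\infty_i$ be the iterates of $T$ steps of (2), with any schedule of step sizes in $[0,t/T]$. Let $\theta_i$ be the regularized iterates from the same starting point. If $n\ge C\log(ndWT/\delta)$, then with probability at least $1-2\delta$,
$$\max_{i\le T}\|f_{\theta_i}-f_{\theta^\infty_i}\|\le K_t\Big(\xi+\sqrt{k\log(ndWT/\delta)/n}\Big),$$
where $K_t$ depends only on $t$.

Bounded $t$ is the feature-learning regime of [9], whose analysis uses order $d$ samples. For fixed $k$, and for $W$ and $T$ polynomial in $d$, order $\log d$ samples now track the same dynamics.

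**Corollary 2.** Let $y=f^*(x)$, where $f^*$ is $k$-sparse and $\pm1$-valued, and let $n\ge Ck^2\ell$. With probability at least $1-\delta$, any $Q$ adaptive statistical queries $\mathbb E\,\Phi(x,y)$ with $|\Phi|\le1$ can be answered to accuracy $\tau$, at the cost in Theorem 1.

Here the answers refer to the true target. So every class of such functions with a polynomial-time statistical query learner is learnable in polynomial time from $O(k^2\log(kd))$ samples.

### 3.2 Going beyond one round - The stability condition

**Assumption 1 (Stability).** There are $\eta\ge0$, $K\ge1$ and $r\in(0,\infty]$ with the following property. For each $r$-shrinkage $g$ of $f^*$, every run on $g$ returns, with probability at least $1-\delta$, a function $h$ with
$$\|h-f^*\|\le\eta+K\|g-f^*\|.$$
We then call the learner *$(\eta,K,r)$-stable at $f^*$*.

**Remark 2.** This condition concerns only training with unlimited data, and perturbs only the nonzero coefficients of $f^*$. For example, suppose the learner reaches error $\eta$ on every function obtained by multiplying these coefficients by factors in $[1/2,1]$. It is then stable with $K=1$ and with $r$ equal to half the smallest nonzero magnitude.

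To make the error proportional to the noise level, we use $J$ rounds, starting from $p=0$. Round $j$ takes $s=2^{1-j}$ and a fresh batch, and runs the learner from the start to get $h_j$. If $j<J$, we then apply steps 1 and 2 to $(h_j-p)/(2s)$ and add $\sum_{S\in A}\beta_S\chi_S$ to $p$. The last round has $N=\lfloor n/4\rfloor$, and the others have $N=\lfloor n/(4J)\rfloor$. The result is $h_J$, a model produced by the learner itself.

**Theorem 2.** Let a $(Q,\tau)$-learner be $(\eta,K,r)$-stable at $f^*$. Suppose $\omega:=\sigma+\eta+K\xi>0$, and put $J=\max\{1,\lfloor\log_2(1/\omega)\rfloor-1\}$. If
$$n\ge CJ\,(K^2k+r^{-2})\,\ell,$$
then with probability at least $1-2J\delta$,
$$\|h_J-f^*\|\le2(\eta+K\xi)+CK\sigma\sqrt{\frac{k\ell}{n}}.$$
The cost is $J$ times that in Theorem 1.

In the setting of Remark 2, take coefficients of order $k^{-1/2}$, constant noise and constant target accuracy. Every polynomial-time gradient learner then needs only $O(k\log(kd))$ samples, whatever the degree of the polynomial.

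We now return to the setting of [1]. Put $\mathcal R(\theta)=\frac12\|f_\theta-f^*\|^2$.

**Assumption 2 (Population landscape).** There are $0<c\le L$ and $\mu\ge0$ such that, for all $\theta\in\mathbb R^m$ and all $x$,
$$|\nabla\mathcal R(\theta)|\ge c\|f_\theta-f^*\|,\qquad \mathbb E[\nabla f_\theta\nabla f_\theta^\top]\preceq L^2I,\qquad \|\nabla^2f_\theta(x)\|_{\rm op}\le\mu .$$
At the starting point, $|f_{\theta_0}(x)|\le1$ and $|\nabla f_{\theta_0}(x)|\le G_0$ for all $x$.

The first inequality is the Polyak–Łojasiewicz condition. If $f^*=f_{\theta^*}$, the restricted secant inequality $(\theta-\theta^*)\cdot\nabla\mathcal R(\theta)\ge C^*|\theta-\theta^*|^2$ implies it with $c=C^*/L$.

**Corollary 3.** Suppose Assumption 2 holds, $f^*$ is $k$-sparse and $0<\sigma\le1$. Put $\ell'=\log\frac{mn(2+\mu/L^2)}{\sigma\delta}$, and let $n\ge C(L/c)^2k\ell'\log(2/\sigma)$. With probability at least $1-\delta$, regularized gradient descent returns $\hat\theta$ with
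$$\|f_{\hat\theta}-f^*\|\le C\,\frac{L\sigma}{c}\sqrt{\frac{k\ell'}{n}} .$$
Its cost is polynomial in $d,m,n,1/\sigma,\mu/L^2,G_0/L$ and $\log(1/\delta)$.

**Remark 3.** Corollary 3 allows $m\gg n$, which the empirical conditions of [1] exclude. Indeed, if $n<m$, some direction $v$ is orthogonal to $\nabla f_{\theta^*}$ at every sample. The empirical error at $\theta^*+tv$ is then $O(t^4)$, contradicting both conditions. In exchange, we need the bound $L$ at every $\theta$, where [1] needs it only at $\theta^*$.

We do not use the theorems of [1]. Their proofs in the October 2022 version rely on the bound $\|\mathbf Hv\|_1\le(2d+1)2^{d/2}$, for the orthonormal Hadamard matrix and $\|v\|_\infty\le1$. A bent function $v$ has $\|\mathbf Hv\|_1=2^d$.

Finally, we show that these results are sharp. A *wrapper* is any procedure that receives $n$ samples and may run a learner $R$ times with answers of its choice. It sees the learner's queries and outputs, and its own computation is unlimited.

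**Theorem 3.** Let $k,m\ge16$, $K\ge1$, $0<\sigma\le1/2$ and $n\ge K^2k\log m$. Let $d=km+\lceil K^2k\log m\rceil$, and let the noise be $\mathcal N(0,\sigma^2)$. For every wrapper with $R\le m^{k/8}$, there are a $(k+1)$-sparse $f^*$ and a $(km,\sigma/(32\sqrt{mn}))$-learner such that:

1. the learner is $(0,12K,\infty)$-stable at $f^*$;
2. with probability at least $1/2$, the wrapper's error is at least $\frac{K\sigma}{16}\sqrt{k\log m/n}$.

This matches the rate of Theorem 2 whenever $n$, $1/\sigma$ and $1/\delta$ are polynomial in $m$. Taking $K^2=n/(k\log m)$ shows that stability cannot be dropped. The learner is exact on $f^*$, yet the wrapper's error is at least $\sigma/16$.

**Theorem 4.** Let $t\ge3$, let $k$ be a multiple of $t$, let $m\ge2$, and let $n\le k^{t/2-1}/(10\sqrt{t!})$. Let the noise be $Z\sim\mathcal N(0,1/4)$, and allow a learner running on $g$ to ask for $\mathbb E[(g(x)+Z)^t\phi(x)]$. There is a dimension $d=O(km+kn)$ in which the following holds. For every wrapper with $R\le m^{k/t}/10$, there are a $k$-sparse $f^*$ and such a learner, with at most $km$ queries of tolerance $(16k)^{-t/2}$, such that:

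1. the learner outputs $f^*$ on every $(16k)^{-1/2}$-shrinkage of $f^*$;
2. with probability at least $1/2$, the wrapper's error is at least $1/4$.

So for real labels, no fixed power of $k$ suffices once arbitrary moments are allowed.

**Extensions to non-uniform inputs.** Random mutagenesis produces biased inputs. More generally, let $\mathcal D$ be a distribution of full support on $\{\pm1\}^d$ whose conditionals $\mathcal D(x_i\mid x_{<i})$ can be computed efficiently. Define $\chi_S$ as the product over $i\in S$ of $x_i$ standardized by its conditional mean and variance given $x_{<i}$. These functions form an orthonormal basis under $\mathcal D$ [14]. For independent mutations it is the usual biased Fourier basis.

**Proposition 1.** Suppose $\mathbb E[y^2\mid x]\le1$ and all queries satisfy $|\phi|\le1$. Then parts 1 and 2 of Theorem 1 hold under $\mathcal D$, with sparsity measured in this basis, at cost $\mathrm{poly}(d,n,Q,1/\tau,\log(1/\delta))$.

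## 4 Related Works

The scalable version of Epistatic Net [2] alternates training with a sparse WHT of the network's output. HashWH [3] penalizes a hashed spectrum. These are the closest algorithms to ours, and their effect on generalization was established experimentally. We transform the network's derivatives instead, which reveals frequencies that it has not yet learned. Gopalan, Kalai and Klivans [17] apply a sparse WHT to gradients in function space, using chosen-input access to the target.

The closest theorem is due to Joshi, Misiakiewicz and Srebro [15]. For functions of a constant number of coordinates, they determine the optimal cost $Q/\tau^2$ and attain it by an explicit search with constant tolerance. Our reduction applies to arbitrary sparsity, degree and support structure, and it reproduces the given learner. Blum et al. [16] used the fact that a query correlates with few parities to prove lower bounds. We use it in an algorithm. The contrast with Gaussian single-index models is sharp: there, statistical query lower bounds indicate polynomial gaps between the sample sizes of efficient and inefficient learners [24].

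Adaptive data analysis [19, 20] answers general queries about the true distribution, which takes $\Omega(\tau^{-2})$ samples even for one query. Its sparse vector technique, as analyzed there, pays a polynomial factor in the number of large answers. Lemma 3 avoids that factor for spectral coefficients. Splitting a sample for screening and estimation is classical [21]. What Lemma 3 adds is a choice of thresholds under which the screening sample, with high probability, has no influence on the answers.

The shrinkage property of soft thresholding is Donoho's [18]. Halving a residual with fresh samples is standard in sparse Fourier algorithms [22]. Our lower bounds follow the idea of hiding the key to a hard function in a weak signal [23].

## 5 Conclusion and Future Vision

For spectrally sparse targets and stable learners, training on scarce data reduces to training on unlimited data. The model decides which frequencies are examined, and the data are used only to test and estimate those coefficients. The statistical price is the logarithm of the search effort.

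We do not know whether the factor $J$ in the sample threshold of Theorem 2 is necessary. It would also be useful to obtain its noise-proportional rate for non-uniform inputs, and to cover small-batch stochastic gradient descent. The overhead of our method is polynomial but large, and we have not tested it experimentally.

## A Reproducing infinite-data training - Proof of Theorem 1

We use two standard lemmas, proved in Appendix D. The median-of-means estimate from $N\ge b$ values is the median of the averages of $b$ disjoint blocks of size $\lfloor N/b\rfloor$.

**Lemma 1.** For independent copies of a variable with second moment at most $s^2$, this estimate is within $s\sqrt{8b/N}$ of the mean, except with probability $e^{-b/8}$.

**Lemma 2.** Let $\gamma,\zeta\in(0,1/2]$. With $\tilde O(d\gamma^{-2})$ evaluations of $\phi$ and $\tilde O(d^2\gamma^{-2})$ operations, one can compute a list of $O(\gamma^{-2}\log\frac1{\gamma\zeta})$ frequencies. If $\|\phi\|\le1$, then with probability at least $1-\zeta$ the list is *correct*, meaning that it contains every $S$ with $|\hat\phi(S)|\ge\gamma$.

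Fix a round with parameters $p$, $s$ and $N\ge b$. Put
$$\rho_S=\hat f^*(S)-\hat p(S),\qquad \mathcal B=\{S:|\rho_S|>\lambda\}.$$
Since $\sum_S\rho_S^2\le s^2$, we have $|\mathcal B|\le s^2/\lambda^2\le N$. The set $\mathcal B$ is unknown, but it does not depend on the batch. Define
$$\beta_S^\circ=\mathrm{soft}(v_S)\,\mathbf 1[S\in\mathcal B],\qquad g=p+\sum_S\beta_S^\circ\chi_S .$$
These depend on the batch only through its second half. Let $\mathcal E$ be the event that $|v_S-\rho_S|\le\lambda$ for all $S\in\mathcal B$.

On $\mathcal E$, for every $S$,
$$\beta_S^\circ\text{ lies between }0\text{ and }\rho_S,\qquad|\beta_S^\circ-\rho_S|\le5\lambda.\tag{3}$$
Indeed, if $S\notin\mathcal B$ or $|v_S|\le4\lambda$, then $\beta^\circ_S=0$ and $|\rho_S|\le5\lambda$. If $S\in\mathcal B$ and $v_S>4\lambda$, then $\beta_S^\circ=v_S-4\lambda$ is positive and lies in $[\rho_S-5\lambda,\rho_S-3\lambda]$. The case $v_S<-4\lambda$ is symmetric.

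The next lemma is the key step.

**Lemma 3.** Suppose an algorithm accesses the batch only by reading at most $M$ adaptively chosen values $\beta_S$. With probability at least $1-(M+N)e^{-b/8}$, the event $\mathcal E$ holds and every value read equals $\beta_S^\circ$.

*Proof.* We first show that on $\mathcal E$,
$$|u_S-\rho_S|\le\lambda\quad\Longrightarrow\quad\beta_S=\beta_S^\circ.\tag{4}$$
There are three cases.

- If $S\notin\mathcal B$, then $|u_S|\le2\lambda$, and both values are zero.
- If $S\in\mathcal B$ and $|v_S|\le4\lambda$, both values are zero whatever the screen decides.
- If $S\in\mathcal B$ and $|v_S|>4\lambda$, then $|\rho_S|>3\lambda$, so $|u_S|>2\lambda$. Both values equal $\mathrm{soft}(v_S)$.

Now run the algorithm with the same coins, but give it $\beta^\circ$ in place of $\beta$. Call this the *ideal run*, and let $\mathcal Q$ be the set of frequencies it reads. The set $\mathcal Q$ is independent of the first half of the batch.

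The variable $(y-p(x))\chi_S(x)$ has mean $\rho_S$ and second moment at most $s^2$. By Lemma 1, $\mathcal E$ fails with probability at most $Ne^{-b/8}$. By Lemma 1 applied conditionally on $\mathcal Q$, we have $|u_S-\rho_S|\le\lambda$ for all $S\in\mathcal Q$, except with probability $Me^{-b/8}$.

Suppose both events hold. If the real and ideal runs agree up to some point, they next read the same frequency, which belongs to $\mathcal Q$. By (4) they receive the same value. By induction they agree throughout. ∎

Theorem 1 is the case $p=0$, $s=1$, $N=\lfloor n/2\rfloor$ of the following statement, combined with (1).

**Proposition 2.** Let $p$ be a shrinkage of $f^*$ with at most $n/2$ terms, and let $b\le N\le n/2$. Run a $(Q,\tau)$-learner for one round, and then apply steps 1 and 2 to one more function determined by the run. The learner's run can be coupled with a process that, conditionally on $g$, is a run on $g$. With probability at least $1-\delta$:

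1. the two runs are identical, and the cost is as in Theorem 1;
2. $g$ is a $5\lambda$-shrinkage of $f^*$;
3. every value $\beta_S$ read equals $\beta^\circ_S$, and every list computed for a function of norm at most $1$ is correct.

*Proof.* Use Lemma 2 with $\zeta=\delta/(8Q)$. The round reads at most $M=O(Qn\tau^{-2}\ell)$ coefficients, so $\log(M+N)=O(\ell)$. For $C_0$ large, Lemma 3 shows that $\mathcal E$ holds and the real run equals the ideal run, except with probability $\delta/2$.

Condition on a second half of the batch for which $\mathcal E$ holds. By (3), each $\hat g(S)$ lies between $\hat p(S)$ and $\hat f^*(S)$, and within $5\lambda$ of the latter. So $g$ is a $5\lambda$-shrinkage. It has norm at most $1$ and at most $n$ terms. Hence $\sum_S|\hat g(S)|\le\sqrt n$.

In the ideal run, $g_A$ is the part of $g$ on the list $A$. If the list is correct, then
$$|\langle\phi,g-g_A\rangle|\le\sum_{S\notin A}|\hat\phi(S)||\hat g(S)|\le\gamma\sqrt n=\tau/2.\tag{5}$$
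Also $|g_A(x)|\le\sqrt n$ for all $x$, so $\mathbb E(\phi g_A)^2\le n$. By Lemma 1, step 3 errs by at most $\tau/2$, except with probability $\zeta$. Thus all lists are correct and all answers are within $\tau$ of $\langle\phi,g\rangle$, except with probability $(2Q+1)\zeta\le\delta/2$.

Define the coupled process by modifying the ideal run: whenever an answer is not within $\tau$ of $\langle\phi,g\rangle$, replace it by that value. This process depends on the batch only through $g$, and conditionally on $g$ it is a run on $g$. On the events above, no replacement occurs.

For each query, step 1 has the cost in Lemma 2 with $\gamma^{-2}=4n/\tau^2$. Step 2 takes $O(nd)$ operations for each of $\tilde O(n/\tau^2)$ frequencies. Step 3 evaluates $\phi$ and a polynomial with at most $n$ terms at $\tilde O(n/\tau^2)$ points. ∎

### A.1 Proof of Corollary 1

Use the queries $\psi(w_j\cdot x)$ and $\psi'(w_j\cdot x)x_i$, with $Q=(d+1)WT$ and $\tau=1/(2\sqrt{nd})$. Estimate the label-free part of each expectation in (2) by Monte Carlo, to Euclidean accuracy $1/(2\sqrt n)$ and with total failure probability $\delta$.

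Bessel's inequality gives $|\mathbb E[F(x)x]|\le\|F\|$ for every $F$. So by Theorem 1, each expectation in (2) is computed, at the current regularized iterate, with error at most $\varepsilon:=\|g-f^*\|+n^{-1/2}\le2$.

Put $h=t/T$. In either run, $\alpha=\max_j|a_j|$ grows by at most $h(\alpha+3)$ per step. Hence $|a_j|$ and $\|f^*-f_\theta\|$ stay below $\Lambda=4e^t$.

Let $\Delta=\max_j(|a_j-a_j^\infty|+|w_j-w_j^\infty|)$. Then $\|f_\theta-f_{\theta^\infty}\|\le\Lambda\Delta$. The update directions of $a_j$ in the two runs therefore differ by at most $2\Lambda\Delta+\varepsilon$.

Since $\mathbb E(u\cdot x)^4\le3|u|^4$, we have $\|(u\cdot x)(v\cdot x)\|\le\sqrt3|u||v|$. Changing $a_j$, the residual and the argument of $\psi'$ in turn shows that the update directions of $w_j$ differ by at most
$$\Lambda\Delta+\Lambda^2\Delta+\sqrt3\Lambda^2\Delta+\Lambda\varepsilon .$$
As $\Lambda\ge4$, we get $\Delta_{i+1}\le(1+4\Lambda^2h)\Delta_i+2\Lambda h\varepsilon$. With $\Delta_0=0$, this gives $\Delta_i\le2\Lambda te^{4\Lambda^2t}\varepsilon$. Part 2 of Theorem 1 bounds $\varepsilon$. ∎

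### A.2 Proof of Corollary 2

Every coefficient of a $k$-sparse $\pm1$-valued function is an integer multiple of $2^{-\lfloor\log_2k\rfloor}$ [13]. For $n\ge Ck^2\ell$, we have $5\lambda<1/(2k)$. Round each $\beta_S$ to this grid. By Lemma 3 and (3), every rounded value read equals $\hat f^*(S)$.

Since $\sum_S|\hat f^*(S)|\le\sqrt k\le\sqrt n$, the rest of the proof of Proposition 2 applies with $g=f^*$. Finally, write $\Phi(x,y)=\phi_0(x)+y\phi_1(x)$ with $|\phi_0|,|\phi_1|\le1$. Estimate $\mathbb E\phi_0$ by Monte Carlo and submit $\phi_1$ as a query, halving $\tau$ and $\delta$. ∎

### A.3 Proof of Proposition 1

Heidari and Khardon [14, Section 4] extend the algorithm of [7] to this basis. Given $|\phi|\le1$, it lists at most $4/\gamma^2$ frequencies in time $\mathrm{poly}(d,1/\gamma,\log(1/\zeta))$. With probability $1-\zeta$, the list contains all $S$ with $|\hat\phi(S)|\ge\gamma$. Use it in place of Lemma 2, stopping it if it exceeds these bounds. Draw the inputs of step 3 from $\mathcal D$.

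With $p=0$, the proof above uses the uniform distribution in only two other places, both second-moment bounds. They now read $\mathbb E(y\chi_S)^2\le\mathbb E\chi_S^2=1$ and $\mathbb E(\phi g_A)^2\le\|g_A\|^2\le1$. ∎

## B Statistical performance under stability - Proof of Theorem 2

Write $p_j,s_j,\lambda_j,N_j$ for the parameters of round $j$. The choice of $J$ gives $s_j\ge8\omega$ for $j<J$, and $s_J<8\omega$. The condition on $n$ gives, for every $j$,
$$N_j\ge b,\qquad5\lambda_j\le r,\qquad10K\sqrt k\,\lambda_j\le s_j/4.\tag{6}$$

We prove by induction that $p_j$ is a shrinkage of $f^*$ with at most $\sum_{i<j}N_i\le n/4$ terms, and that $\mathbb E(y-p_j(x))^2\le s_j^2$. This holds for $j=1$.

Condition on the earlier rounds. Proposition 2, Assumption 1 and (1) show that, except with probability $2\delta$,
$$\|h_j-f^*\|\le\eta+K\xi+5K\sqrt k\,\lambda_j.\tag{7}$$

Let $j<J$. The right side of (7) is at most $s_j/4$, and $\|f^*-p_j\|\le s_j$. So $(h_j-p_j)/(2s_j)$ has norm at most $1$, and its list $A$ is correct. For $S\notin A$, this gives $|\hat h_j(S)-\hat p_j(S)|\le2s_j\gamma\le\lambda_j$.

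The polynomial $p_{j+1}$ agrees with this round's $g$ on $A$, and with $p_j$ elsewhere. It is therefore a shrinkage with at most $N_j$ new terms. Treating $S\in A$ and $S\notin A$ separately gives
$$|\hat f^*(S)-\hat p_{j+1}(S)|\le|\hat f^*(S)-\hat h_j(S)|+5\lambda_j .$$
Use this bound at the $k$ largest coefficients of $f^*$, and the bound $|\hat f^*(S)|$ at the others. With (7), we obtain
$$\|f^*-p_{j+1}\|\le\|f^*-h_j\|+5\sqrt k\,\lambda_j+\xi\le\eta+2K\xi+10K\sqrt k\,\lambda_j .$$
By (6),
$$\big(\mathbb E(y-p_{j+1}(x))^2\big)^{1/2}\le\sigma+\|f^*-p_{j+1}\|\le2\omega+s_j/4\le s_{j+1}.$$
This completes the induction.

In the last round, $\lambda_J\le C\omega\sqrt{\ell/n}$. So (7) gives
$$\|h_J-f^*\|\le\eta+K\xi+CK(\sigma+\eta+K\xi)\sqrt{k\ell/n}.$$
The condition on $n$ makes $CK\sqrt{k\ell/n}\le1$, and the theorem follows. ∎

### B.1 Proof of Corollary 3

Put $\varepsilon=L\sigma/\sqrt n$ and $\Lambda=L^2+5\mu$. Let $g$ be a shrinkage of $f^*$, and let $\mathcal R_g(\theta)=\frac12\|f_\theta-g\|^2$.

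The learner computes $G$ with $|G-\nabla\mathcal R_g(\theta)|\le\varepsilon$. For this it submits the queries $\partial_if_\theta/L$ with $\tau=\sigma/(2\sqrt{mn})$, and estimates $\mathbb E[f_\theta\nabla f_\theta]$ to accuracy $\varepsilon/2$ by Monte Carlo. It stops if $|G|\le4\varepsilon$. Otherwise it moves to $\theta-G/\Lambda$.

Suppose $\|f_\theta-g\|\le2$, as holds at $\theta_0$, and suppose $|G|>4\varepsilon$. Then $|G|\le\frac43|\nabla\mathcal R_g(\theta)|\le\frac83L$. The map $\theta\mapsto f_\theta$ is $L$-Lipschitz, so the distance to $g$ stays below $5$ along the step. The Hessian of $\mathcal R_g$ there is at most $\Lambda I$. Since $G\cdot\nabla\mathcal R_g(\theta)\ge\frac34|G|^2$,
$$\mathcal R_g(\theta-G/\Lambda)\le\mathcal R_g(\theta)-\frac{|G|^2}{4\Lambda}\le\mathcal R_g(\theta)-\frac{4\varepsilon^2}{\Lambda}.$$
Thus $\|f_\theta-g\|\le2$ persists, and there are at most $\Lambda/(2\varepsilon^2)=(1+5\mu/L^2)n/(2\sigma^2)$ steps. We cap the learner at this number, so that $\ell=O(\ell')$.

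Each step has length at most $3/L$. The bounds $G_0$ and $\mu$ then give polynomial pointwise bounds on $f_\theta$ and $\nabla f_\theta/L$ along the path. So the Monte Carlo estimates have polynomial cost.

At the final point,
$$c\|f_\theta-f^*\|\le|\nabla\mathcal R(\theta)|\le|\nabla\mathcal R_g(\theta)|+L\|g-f^*\|\le5\varepsilon+L\|g-f^*\|.$$
The learner is therefore $(5\varepsilon/c,L/c,\infty)$-stable. Apply Theorem 2, where $J\le\log_2(2/\sigma)$, with $\delta/(2J)$ in place of $\delta$. ∎

## C Lower bounds - Proofs of Theorems 3 and 4

Both constructions use *visible* coordinates $x_{j,i}$ and $d_1$ *hidden* coordinates. A table $\Gamma$ has independent, identically distributed entries, indexed by words $w$. The target is determined by the pair $(w,\Gamma(w))$. The learner makes fixed queries, decodes a word $w'$ from the answers, and outputs the target of $(w',\Gamma(w'))$. Each run reveals one entry of $\Gamma$, so it suffices to treat wrappers that read $R$ entries.

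Draw $w$ uniformly. In the *decoupled experiment*, the data come from the target of $(w,U)$, where $U$ is an independent copy of $\Gamma(w)$. Overwriting $\Gamma(w)$ by $U$ gives the real experiment, and changes nothing unless the wrapper reads entry $w$. Hence
$$P_{\rm real}(\text{success})\le P_{\rm dec}(\text{reads }w)+P_{\rm dec}(\text{success}).\tag{8}$$
We also use a standard consequence of the data processing inequality:
$$P(E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(E))}.\tag{9}$$
If $P_0$ is obtained by deleting a summand $F$ from the mean of the labels, then $\mathrm{KL}(P\|P_0)=n\,\mathbb E\|F\|^2/(2\sigma^2)$.

### C.1 Proof of Theorem 3

A Hamming ball of radius $k/2$ in $[m]^k$ has at most $2^km^{k/2}\le m^{3k/4}$ words. So a greedy choice gives a code $\mathcal W\subseteq[m]^k$ with distance at least $k/2$ and size at least $m^{k/4}$. Let $d_1=\lceil K^2k\log m\rceil$, which is at least $44$. For $w\in\mathcal W$, let $\Gamma(w)$ be a uniform nonempty set of hidden coordinates. Put
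$$a=\frac\sigma8\sqrt{\frac{\log m}{n}},\qquad q_w=a\sum_{j=1}^kx_{j,w_j},\qquad f_w=q_w+Ka\sqrt k\,\chi_{\Gamma(w)} .$$
The condition on $n$ gives $\mathbb Ey^2\le1$. Distinct $q_w$ are at distance at least $a\sqrt k$.

*Stability.* The learner queries all visible coordinates and decodes the word whose $q_{w'}$ is nearest to the answers. Its tolerance satisfies $\tau\sqrt{km}\le a\sqrt k/4$. If $\|g-f_w\|<a\sqrt k/4$, it decodes $w$ and has error zero. Otherwise its error is at most $2a\sqrt{k(1+K^2)}\le12K\|g-f_w\|$.

*Reading $w$.* Delete $q_w$ from the labels in the decoupled experiment. The divergence is $k\log m/128$. The wrapper's view becomes independent of $w$, so it reads $w$ with probability at most $R/|\mathcal W|\le m^{-k/8}$. By (9),
$$P_{\rm dec}(\text{reads }w)\le\frac1{16}+\frac{8\log2}{k\log m}\le\frac3{16}.$$

*Succeeding.* Let success mean error less than $Ka\sqrt k/2$, which is the bound in the theorem. Delete the hidden summand instead. The divergence is at most $d_1/128$, and the output becomes independent of $U$ given $w$. Targets with the same $w$ and distinct $U$ are at distance $\sqrt2Ka\sqrt k$, so an output succeeds for at most one $U$. This has probability at most $1/(2^{d_1}-1)\le e^{-d_1/2}$. By (9),
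$$P_{\rm dec}(\text{success})\le\frac1{64}+\frac{2\log2}{44}\le\frac1{16}.$$

By (8), the wrapper succeeds with probability at most $1/4$. The same bound holds for some fixed $(w,\Gamma)$. ∎

### C.2 Proof of Theorem 4

Let the words be $w\in[m]^{k/t}$, and let $d_1=C_1kn$ for a large integer constant $C_1$. The entry $\Gamma(w)$ consists of hidden sets $U_{j,1},\dots,U_{j,t}$ for each group $j\le k/t$. The first $t-1$ sets in a group are independent and uniform, and the last is their symmetric difference. Put
$$f_w=\frac1{2\sqrt k}\sum_{j=1}^{k/t}\big(x_{j,w_j}\chi_{U_{j,1}}+\chi_{U_{j,2}}+\dots+\chi_{U_{j,t}}\big).$$
Call an entry *generic* if its freely chosen sets are linearly independent over $\mathbb F_2$. This fails with probability at most $2^{k-d_1}$.

*The learner.* Let $\Gamma(w)$ be generic, and let $g$ be a $(16k)^{-1/2}$-shrinkage of $f_w$. A product of at most $t$ monomials of $f_w$ equals $x_{j,i}$ only if $i=w_j$ and the factors are exactly the $t$ monomials of group $j$. So $\mathbb E[(g+Z)^tx_{j,i}]$ is at least $t!\,(16k)^{-t/2}$ for $i=w_j$, and is zero otherwise. Taking the largest answer in each group decodes $w$.

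*Reading $w$.* Except with probability $2^{n-d_1}$, the hidden parts of the $n$ inputs are linearly independent over $\mathbb F_2$. Given such inputs and $w$, the labels in the decoupled experiment are independent. Each is $Z$ plus $a=(4k)^{-1/2}$ times a sum of $k$ signs. The signs are uniform, subject to the product over group $j$ being $x_{j,w_j}$.

Let $\varphi$ be the density of $Z$. Removing the constraint from one group changes the density of that group's contribution plus $Z$ by
$$\pm\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_t\,\varphi\Big(y-a\sum_i\epsilon_i\Big)\Big],$$
where the $\epsilon_i$ are independent uniform signs. This is a $t$-fold difference of $\varphi$, equal to $\pm a^t$ times an average of translates of $\varphi^{(t)}$. Its $L^1$ norm is at most $(2a)^t\sqrt{t!}=k^{-t/2}\sqrt{t!}$, because the $t$-th Hermite polynomial has Gaussian second moment $t!$.

Removing all constraints from all labels thus costs at most $\frac12n(k/t)k^{-t/2}\sqrt{t!}\le1/60$ in total variation. It makes the data independent of $w$. Therefore
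$$P_{\rm dec}(\text{reads }w)\le\tfrac1{10}+\tfrac1{60}+2^{n-d_1}.$$

*Succeeding.* Let success mean that the target's entry is generic and the output $h$ has error less than $1/4$. Then $\|h\|\le3/4$, and $|\hat h(S)|\ge1/(4\sqrt k)$ at some frequency $S$ of the target. Such an $h$ has at most $9k$ coefficients this large.

Delete the whole target from the labels. The divergence is at most $kn/2$. The output becomes independent of the target's hidden sets, each of which is uniform. Success then has probability at most $9k^22^{-d_1}$. By (9), $P_{\rm dec}(\text{success})\le1/10$ for $C_1$ large.

By (8), with probability more than $1/2$ the entry is generic and the wrapper's error is at least $1/4$. So the wrapper fails with probability at least $1/2$ for some fixed $(w,\Gamma)$ with $\Gamma(w)$ generic. ∎

## D Proof of auxiliary lemmas

### D.1 Proof of Lemma 1

Each block has at least $N/(2b)$ values. By Chebyshev's inequality, its average misses the mean by more than $s\sqrt{8b/N}$ with probability at most $1/4$. The median can miss only if at least half of the blocks do. By Hoeffding's inequality, this has probability at most $e^{-b/8}$. ∎

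### D.2 Proof of Lemma 2

This is the hashing form of the Goldreich–Levin algorithm [6, 8]. Identify inputs and frequencies with vectors in $\mathbb F_2^d$. Choose $B=2^a$ with $32\gamma^{-2}\le B<64\gamma^{-2}$, and draw a uniform matrix $P\in\mathbb F_2^{d\times a}$. For a shift $z$, one fast WHT of size $B$ computes, for every $j\in\mathbb F_2^a$,
$$V_z(j)=\frac1B\sum_{u\in\mathbb F_2^a}\phi(Pu+z)(-1)^{j\cdot u}=\sum_{S:\,P^\top S=j}\hat\phi(S)\chi_S(z).$$
Draw $\lceil8\log(4d)\rceil$ independent uniform shifts. For each $j$, output the frequency whose $i$-th bit is $1$ exactly when $V_z(j)V_{z+e_i}(j)<0$ for more than half of the shifts.

Fix $S$ with $|\hat\phi(S)|\ge\gamma$, and let $j=P^\top S$. Any other frequency falls in bucket $j$ with probability $1/B$. So with probability at least $3/4$, the other coefficients in this bucket have squared sum at most $4/B\le\gamma^2/8$.

Condition on such a $P$. By Parseval's identity and Markov's inequality, $V_z(j)$ has the sign of $\hat\phi(S)\chi_S(z)$ with probability at least $7/8$. Each shift therefore votes correctly on bit $i$ with probability at least $3/4$. By Hoeffding's inequality, all $d$ bits are correct with probability at least $3/4$.

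Thus $S$ is output with probability at least $1/2$. There are at most $\gamma^{-2}$ such frequencies, so $\lceil\log_2(1/(\gamma^2\zeta))\rceil$ independent repetitions find them all with probability at least $1-\zeta$. Each repetition outputs $B$ frequencies and evaluates $\phi$ at $O(Bd\log(4d))$ points. ∎
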